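# Minimax Regret of Age-of-Information-Aware Event Capture with Unknown Renewal Events

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Mobile CrowdSensing (MCS) for event capture, a platform pays workers to visit Points of Interest (PoIs), and a visit reveals only when the latest event there occurred. Zhou et al. study the Age of Information (AoI) in this setting for Bernoulli events and bound the Bayesian regret against a drift-plus-penalty rule. We ask how quickly the platform can approach the optimal policy when even the form of the inter-event law is unknown. Each PoI is an independent renewal process with an arbitrary unknown inter-event law on $\{1,\dots,L\}$. The platform has a total budget and may visit several PoIs in one slot. Let $M$ be the larger of $L$ and the number of slots of budget needed to visit every PoI once. We give an algorithm that never exceeds the budget and has regret $\tilde O(M^{4/3}T^{2/3})$ over $T\ge M$ slots against the optimal policy that knows the laws. This is optimal up to logarithmic factors for $L\lesssim T\lesssim L^4/\log L$, already with two PoIs and $M=L$. The main step concerns one PoI with a price $c$ per visit: $\tilde O(\varepsilon^{-2})$ visits suffice to learn a policy whose average cost is within $\varepsilon(L+\sqrt c)$ of the optimum.**

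***Index Terms*—Crowdsensing, event capture, age of information, renewal process, minimax regret.**

## I. Introduction

### A. Background and Motivation

An MCS platform that monitors traffic jams or emissions learns of an event only by sending a worker to the PoI. A visit just before the event is wasted, and a visit long after it leaves the platform's copy stale. Zhou et al. [1] formulated this problem as minimizing AoI [2] under a budget. They assume Bernoulli events and periodic system resets. Their regret theorem gives a Bayesian bound of order $\sqrt{T\log T}$ against their belief-based Drift-Plus-Penalty (DPP) rule, run with the true rates.

Bernoulli events are memoryless, so a timestamp says nothing about when the next event will come. When events are nearly periodic or arrive in bursts, timestamps help the platform aim its visits. It must then learn a whole inter-event distribution, although each visit hides all events except the last. This paper determines the cost of that learning, measured against the optimal policy.

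### B. Challenges

The first challenge is the benchmark. The optimal policy solves a partially observed control problem whose hidden chain has $L$ states, and $L$ is large when slots are short. The chain may be periodic or mix arbitrarily slowly, so bounds in terms of mixing times give no uniform guarantee.

The second challenge is sensitivity to estimation error. A good policy may visit immediately after a likely event time, so a slight error can make it miss the event. Up to $L$ unseen events may occur in $L$ slots, and their errors accumulate. Finally, a visit rarely lands in a short inter-event interval, yet that interval shifts every later event.

### C. Solution and Contribution

We index the control problem by events instead of slots, which makes it fully observed. We then estimate a pessimistic event model by Interval Tests (IT) and enforce the budget by DPP. For independent renewal PoIs with inter-event times at most $L$, and with no per-slot cap on visits, we prove the following.

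- **Monotonicity.** A policy optimized for stochastically longer inter-event times keeps its cost guarantee per event on the true process (Theorem 1).
- **Stability.** Adding inter-event intervals of comparable lengths that fill a fraction $m$ of time raises the optimal cost by $\tilde O(\sqrt m)$, in units of the natural time scale (Theorem 2).
- **Sample complexity.** $\tilde O(\varepsilon^{-2})$ visits give an $\varepsilon$-optimal policy in the same units. The support size $L$ enters the number of visits only through logarithms (Theorem 3).
- **Minimax regret.** The IT-DPP algorithm has regret $\tilde O(M^{4/3}T^{2/3})$ without a prior, resets or mixing assumptions (Theorem 4). A lower bound with $M=L$ matches it up to logarithms for $L\lesssim T\lesssim L^4/\log L$ (Theorem 5).

The upper bound extends to exponential tails, including Bernoulli events with a known lower bound on their rates.

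## II. System Model and Problem Formulation

### A. System Overview and AoI Models

There are $N$ independent PoIs and slots $t=0,\dots,T-1$. At PoI $i$, events occur at times $0=\tau_0<\tau_1<\cdots$. The *gaps* $G_k=\tau_k-\tau_{k-1}$ are i.i.d. with an unknown law $F_i$ on $\{1,\dots,L\}$. The platform knows $L$ and $T$.

**Definition 1 (AoI of Event).** *$X_i(t)$ is $t$ minus the time of the latest event at PoI $i$ in slots $0,\dots,t$.*

**Definition 2 (Capture Policy).** *A policy chooses $\pi_i(t)\in\{0,1\}$ using earlier observations and its own randomness. If $\pi_i(t)=1$, the platform captures PoI $i$: it pays $c_i>0$ and observes $X_i(t)$.*

**Definition 3 (AoI of Event Copy).** *$Y_i(0)=0$. For $t\ge1$, $Y_i(t)=X_i(t)$ if $\pi_i(t)=1$, and $Y_i(t)=Y_i(t-1)+1$ otherwise.*

We omit the one-slot delivery delay of [1], which only adds a constant to the AoI.

### B. Problem Formulation

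Given weights $\gamma_i>0$ with $\sum_i\gamma_i=1$ and a budget $B$ per slot, the problem is

$$\textbf{P1:}\quad \min_\pi\ \mathbb E\sum_{t<T}\sum_i\gamma_iY_i(t)\qquad\text{s.t.}\qquad \mathbb E\sum_{t<T}\sum_ic_i\pi_i(t)\le BT. \tag{1}$$

The main formulation of [1] makes exactly one capture per slot. Here any subset of PoIs may be captured, and the budget is the only constraint.

Let $\mathrm{OPT}$ be the value of P1 when the laws are known. The *regret* $R(T)$ of a learning policy is its objective value minus $\mathrm{OPT}$. The time scale of an instance is
$$M=\Big\lceil\max\Big\{L,\ \sum\nolimits_ic_i/B\Big\}\Big\rceil .$$
Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $C,C_0,C_1,\dots$ are sufficiently large absolute constants.

## III. Algorithm Design

### A. Problem Transformation

Consider one PoI with gap law $F$, mean gap $\mu$, and a price $c\ge0$ per capture. Put
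$$\mathrm{Cost}[t_0,t_1)=\sum_{t_0\le t<t_1}\big(Y(t)+\tfrac12+c\,\pi(t)\big),\qquad D=\lfloor\sqrt c\rfloor+1,\qquad K=L+2D .$$

Let $s_k\ge0$ be the wait from $\tau_k$ to the first capture at or after $\tau_k$. Gap $k$ contributes $G_k^2/2+G_ks_k$ to the accumulated AoI (Lemma 2). We take this wait as the state. The platform learns the state exactly when it is needed: if the next gap outlasts $s_k$, the pending capture returns the age $s_k$.

**Definition 4 (Plan).** *A plan is a finite set $P$ of nonnegative integers with $\max P\ge L$. Elements after the first one that is at least $L$ are discarded. The state of $P$ is $s=\min P$. For $0\le g\le L$, let*
$$p(g)=\min\{p\in P:p\ge g\},\qquad s'(g)=p(g)-g,\qquad n(g)=|\{p\in P:p<g\}|.$$

A plan lists the ages at which captures occur while the current gap lasts. A gap of length $g$ contains $n(g)$ captures and leads to state $s'(g)$. For a function $w$ on the nonnegative integers, write $v(s)=w(s)-s^2/2$ and
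$$\begin{aligned}\Delta_P(g)&=\tfrac12g^2+g\,s'+c\,n+w(s')-w(s)\\&=\tfrac12(p^2-s^2)+c\,n+v(s')-v(s),\end{aligned}\tag{2}$$
where $p,s',n$ are evaluated at $g$. We call $w$ *regular* if $w(0)=0$, $v$ is nonincreasing, and
$$w(\tilde s)-w(s)\ge(\tilde s-s)(s-L)_+-c\qquad\text{for all } s\le\tilde s. \tag{3}$$
A regular $w$ satisfies $-c\le w(s)\le s^2/2$.

**Definition 5 (Event Model).** *A model is a nonzero measure $\Pi$ on $\{1,\dots,L\}$. Its tail is $\ell(y)=\sum_{g>y}\Pi(g)$ and its mass is $|\Pi|=\sum_gg\,\Pi(g)=\sum_{y\ge0}\ell(y)$. We write $\Pi\preceq\hat\Pi$ if the tail of $\Pi$ is everywhere at most that of $\hat\Pi$. The true model is $F/\mu$, which has mass 1.*

### B. Plan Policy

A family $(P_s)_{s\le K}$, where $P_s$ has state $s$, defines a *plan policy*. When started at $t_0$, it captures at $t_0$ and at $t_0+L$. From the second capture on, whenever it sees a new timestamp $\tau$ with age $s$, it captures at the times $\tau+p$, for $p\in P_s\setminus\{s\}$, until it sees a newer timestamp.

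**Theorem 1 (Optimal Plans and Monotonicity).** *Fix $c\ge0$.*

*(i) For every model $\Pi$ there are a regular $w$ and a unique number $\Phi(\Pi)\in[0,K|\Pi|]$ such that*
$$\min_{P:\,\min P=s}\ \sum_g\Pi(g)\Delta_P(g)=\Phi(\Pi)\qquad\text{for all }s\ge0. \tag{4}$$
*For $s\le K$, a minimizer $P_s$ can be chosen inside $\{0,\dots,K\}$. The function $\Phi$ is positively homogeneous and monotone under $\preceq$.*

*(ii) If $\Pi$ is the true model, every policy has $\mathbb E\,\mathrm{Cost}[0,T)\ge\Phi(\Pi)T-O(K^2)$.*

*(iii) Let $\Pi$ be the true model, $\Pi\preceq\hat\Pi$ and $|\hat\Pi|\le2$. Run the plan policy of $\hat\Pi$ on the true process between bounded stopping times $t_0\le t_1$. Conditionally on the history at $t_0$,*
$$\mathbb E\,\mathrm{Cost}[t_0,t_1)\le\Phi(\hat\Pi)\,\mathbb E[t_1-t_0]+O(K^2).$$

All proofs are in the Appendix. By Theorem 1, it suffices to find $\hat\Pi\succeq\Pi$ with $\Phi(\hat\Pi)$ close to $\Phi(\Pi)$.

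### C. Interval Tests

Round $L$ up to a power of two. Fix $\eta,\delta\in(0,1)$ and let $\Lambda=C_0\ln(2L/(\eta\delta))$. Split the gap lengths into *classes* $(x^-,x]$, where $x\in\{1,2,4,\dots,L\}$ and $x^-=\lfloor x/2\rfloor$. For an interval $I=(a,a']$ in a class, define
$$u(I)=(x^-+1)\,\Pi(I),\qquad U(a)=u((a,x]).$$

*(1) Testing an interval.* A test of $I$ starts with a capture. If this shows a timestamp $\tau$ with age at most $x^-$, the platform also captures at $\tau+a$ and $\tau+a'$. The test succeeds if the first of these shows $\tau$ and the second does not. The long-run fraction of slots at which a test would succeed is $u(I)$.

Tests run in batches. A batch is a window of $W=L\lceil C_2\Lambda/\eta^2\rceil$ slots, followed by $L$ slots in which tests finish. Each test starts at an independent uniform slot of the window. After $n$ tests of $I$ with success frequency $\bar u$, set
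$$\hat u(I)=\bar u+C_1\big(\sqrt{\bar u\Lambda/n}+\Lambda/n\big).$$

*(2) Searching a class.* For each class and each *level* $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma\ge\eta^2$, put $\zeta=\eta\sqrt\sigma$. Explore the dyadic tree of the class, one depth per batch:

1. Test the whole class $\lceil C_2\Lambda\sigma/\zeta^2\rceil$ times.
2. Scan the intervals just tested from right to left. *Open* those with $\hat u>2\zeta$. Stop once the opened intervals have total $\hat u$ above $2\sigma$.
3. For each opened $I$ of length greater than one, test each half $\lceil C_2\Lambda\min\{\hat u(I),\sigma\}/\zeta^2\rceil$ times. Return to step 2.

All these searches share the same batches.

*(3) Building the model.* Let $\hat U(a)$ be the least total $\hat u$ of a collection of tested intervals that covers $(a,x]$. This function is nonincreasing and $\hat U(x)=0$. For $g$ in the class, set
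$$\hat\Pi(g)=\frac{\hat U(g-1)-\hat U(g)}{x^-+1}.$$

### D. The Detailed IT-DPP Algorithm

Rescale costs so that $B=1$, which gives $\sum_ic_i\le M$. Rounding $L$ up at most doubles $M$.

**Algorithm 1: IT-DPP**

1. Set $\eta=(M/T)^{1/3}$, $\delta=1/(2NT^2)$ and $\varepsilon=C_3\eta\Lambda^4$. If $\varepsilon>1/4$, capture all PoIs at times $M,2M,\dots$ and skip the remaining steps.
2. Compute every $\hat\Pi_i$ in parallel by Section III-C. Meanwhile, also capture all PoIs every $M$ slots.
3. Set $Z=0$, $V=\eta^{-2}$ and $H=\lceil M/\eta\rceil$.
4. Until time $T$, repeat the following *frame*.
   - Set $\lambda=Z/V$.
   - If $\lambda\le12M$, start at each PoI $i$ the plan policy of $\hat\Pi_i$ for the price $\lambda c_i/\gamma_i$. Otherwise, capture all PoIs now and every $2M$ slots.
   - End the frame after $H$ slots, or earlier, after the slot in which its spending reaches $2H$.
   - If the frame lasted $d$ slots and spent $S$, set $Z\leftarrow\max\{0,\,Z+S-(1-\varepsilon)d\}$.

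**Discussion.** An approximate solution of (4) is enough. With the one given in the Appendix, the algorithm uses a number of arithmetic operations polynomial in $N$, $T$ and $1/\min_i\gamma_i$.

## IV. Theoretical Analysis

For $0<m\le2$, write $\Lambda_m=\ln(16L/m)$.

**Theorem 2 (Stability).** *Let $|\Pi|\ge1$. Let $A$ be a measure of mass $m>0$ supported in $(x/2,x]$, for an integer $x\le L$. For every price $c\ge0$:*

*(i) If $A\le\Pi$ pointwise, $\theta\ge0$ and $|\Pi|+\theta m\le2$, then $\Phi(\Pi+\theta A)\le\Phi(\Pi)+O(\theta K\sqrt m\,\Lambda_m)$.*

*(ii) If $|\Pi|+m\le2$, then $\Phi(\Pi+A)\le\Phi(\Pi)+O(K\sqrt m\,\Lambda_m)$.*

Gaps that fill a fraction $m$ of time are estimated with relative error about $\eta/\sqrt m$. Theorem 2 multiplies this error by $\sqrt m$. Rarely observed gaps therefore do no more harm than common ones.

**Theorem 3 (Sample Complexity).** *Suppose $\eta\Lambda^2\le1/C$. The procedure of Section III-C always uses $O(\Lambda^4/\eta^2)$ captures and $O(L\Lambda^2/\eta^2)$ slots. For every gap law on $\{1,\dots,L\}$, with probability at least $1-\delta$, we have $\Pi\preceq\hat\Pi$, $|\hat\Pi|\le2$, and*
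$$\Phi(\hat\Pi)\le\Phi(\Pi)+O(K\eta\Lambda^4)\qquad\text{for all prices }c\ge0\text{ simultaneously.}$$

By Theorem 1, the plan policy of $\hat\Pi$ then has long-run average cost within $O((L+\sqrt c)\eta\Lambda^4)$ of the best policy that knows $F$.

**Theorem 4 (Regret Upper Bound).** *For all gap laws on $\{1,\dots,L\}$ and all $T\ge M$, IT-DPP spends at most $BT$ on every sample path, and*
$$R(T)=O\big(M^{4/3}T^{2/3}\log^4(2NT)\big).$$

**Corollary 1 (Exponential Tails).** *Suppose instead that every PoI satisfies $\Pr[G>kL_0]\le2^{-k}$ for all integers $k\ge1$, where $L_0$ is a known integer. Then Theorem 4 holds with $L=L_0\lceil\log_2(2NT^4)\rceil$. This covers Bernoulli events with rates at least $1/L_0$.*

**Theorem 5 (Regret Lower Bound).** *Let $L\ge2$ and $CL\le T\le L^4/(C\ln L)$. There is a two-PoI instance with $M=L$, and a finite family of gap laws on $\{1,\dots,L\}$, with the following property. Every learning policy that satisfies the budget in (1) on the whole family has, on some member,*
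$$R(T)=\Omega\big(L^{4/3}T^{2/3}/\log^{1/3}T\big).$$

**Remark 1.** Measure time in units of $L$ slots and let $T'=T/L$. For $M=O(L)$, the minimax regret is then $T'^{2/3}$, up to logarithms of $N$, $T'$ and $L$, whenever slots are short enough that $T'\lesssim L^3/\log L$. We do not claim tightness for fixed $L$ as $T\to\infty$.

## V. Related Work

**Age of Information.** Scheduling with hidden Bernoulli arrivals of known rates is studied in [3], [4], and Zhou et al. [1] learn the rates. Zhao and Kadota [5] allow renewal arrivals with known laws and prove approximation ratios. Their model also has unreliable links and a per-slot capacity. Tang et al. [6] learn under unknown delay statistics when updates can be generated at will. For web crawling with Poisson changes, Upadhyay et al. [7] obtain $O(\sqrt T)$ regret against the best fixed refresh rates. We know of no earlier regret bound against the optimal policy that is uniform over renewal laws under timestamp feedback.

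**Restless Bandit.** Ortner et al. [8] obtain $\tilde O(\sqrt T)$ regret against the optimal policy, with factors that depend on state counts, mixing times and a diameter. Bayesian bounds appear in [9], [10]. Theorem 5 at $T\approx L^4/\log L$ shows that a $\sqrt T$ bound for P1 must carry a factor of at least about $L^2$.

**Techniques.** Plans are inspection schedules in the sense of Barlow, Hunter and Proschan [11]. Strong monotonicity, and learning through a one-sided estimate, come from auction theory [12], [13] and were extended to other problems on product distributions in [14]. Those works observe independent samples directly. Dai, Lin and Slivkins [15] show that $\tilde O(\varepsilon^{-2})$ interval queries suffice to estimate a distribution function. Our search is of the same kind, with an error that shrinks in the tail and with queries made on one renewal path. Frame-based DPP is due to Neely [16]. The lower bound follows Kleinberg and Leighton [17] in hiding a bump in a flat objective. Here the learner may also probe the same gap several times.

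## VI. Conclusion

For budgeted event capture with independent renewal PoIs and gaps at most $L$, the regret against the optimal policy is $\tilde O(M^{4/3}T^{2/3})$. For $M=L$, this is tight up to logarithms for horizons up to about $L^4$. The rate for longer horizons remains open, as does the rate under a hard cap on captures per slot.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Let $w$ be regular and let $P$ have state $s$.*

*(a) $0=\Delta_P(0)\le\Delta_P(1)\le\dots\le\Delta_P(L)$.*

*(b) If $0\le g\le p\le\tilde p$, then $\frac12p^2+v(p-g)\le\frac12\tilde p^2+v(\tilde p-g)+c-(\tilde p-p)(p-L)_+$.*

*(c) For $x\ge1$, let $P^x=\{s+x\}\cup\{p\in P:p>s+x\}$. Then $v(s+x)+\Delta_{P^x}(g)\le v(s)+\Delta_P(g)$ for all $g$.*

*Proof.* (a) If $g\notin P$, passing from $g$ to $g+1$ keeps $p$ and $n$ and lowers $s'$, so $v(s')$ does not decrease. If $g\in P$ and $p$ is the next element, the increment is
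$$\tfrac12(p^2-g^2)+c+v(p-g-1)\ge c+w(p-g-1)\ge0.$$

(b) We have $\frac12p^2+v(p-g)=\frac12g^2+g(p-g)+w(p-g)$. Apply (3) and the inequality $g+(p-g-L)_+\ge(p-L)_+$.

(c) For $g\le s$, the claim reads $v(s+x-g)\le v(s-g)$. For $s<g\le s+x$, the left side is at most $v(0)=v(s)+\Delta_P(s)$, and (a) applies. For $g>s+x$, the value $p(g)$ is unchanged, $n(g)$ does not grow, and the subtracted square in (2) grows. □

*Existence.* Let $G\sim\Pi/\ell(0)$ and define
$$(\mathcal Tw)(s)=w(s)+\min_{P:\,\min P=s}\mathbb E\,\Delta_P(G).$$
For $s\ge L$, the only plan is $\{s\}$. For $s<L$, Lemma 1(b) and $D^2>c$ show that replacing a last element above $K$ by $L+D$ does not increase $\Delta_P$. The minimum may therefore be restricted to the finitely many plans inside $\{0,\dots,K\}$.

By Lemma 1(c), $(\mathcal Tw)(s)-s^2/2$ is nonincreasing. To check (3) for $\mathcal Tw$, take $s<\tilde s$, let $\tilde P$ be optimal at $\tilde s$, and use $P=\{s\}\cup\tilde P$ at $s$. Then
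$$w(s)+\Delta_P(g)\le w(\tilde s)+\Delta_{\tilde P}(g)+c-(\tilde s-s)(s-L)_+ .$$
For $g\le s$ this is Lemma 1(b). For $g>s$ we have $s<L$, and equality holds.

Hence $w\mapsto\mathcal Tw-(\mathcal Tw)(0)$ maps the regular functions into themselves. They form a nonempty compact convex set in the product topology, and the map is continuous. The Schauder–Tychonoff theorem gives a fixed point, which solves (4).

*Properties of $\Phi$.* Fix plans $P_s\subseteq\{0,\dots,K\}$ for $s\le K$, and a stationary law $\nu$ of the chain $s\mapsto s'(G)$. Write $E_\nu[f]=\sum_s\nu(s)\sum_g\Pi(g)f(s,g)$. The $w$-terms of (2) cancel under $E_\nu$, so
$$\Phi(\Pi)\le E_\nu[\Delta]=E_\nu\big[\tfrac12g^2+gs'+cn\big], \tag{5}$$
with equality for minimizing plans. The right side does not involve $w$, which gives uniqueness and homogeneity.

By Lemma 1(a) and summation by parts, $\Pi\preceq\hat\Pi$ implies
$$\sum\nolimits_g\Pi(g)\Delta_P(g)\le\sum\nolimits_g\hat\Pi(g)\Delta_P(g) \tag{6}$$
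for every regular $w$ and every $P$. Taking $w$ and the plans from $\hat\Pi$ in (5) and (6) gives $\Phi(\Pi)\le\Phi(\hat\Pi)$.

For the plans $\{s,s+D,s+2D,\dots\}$, the uniform law on $\{0,\dots,D-1\}$ is stationary. Given $g$, the mean of $s'$ is $(D-1)/2$ and the mean of $n$ is $g/D$. Thus (5) gives $\Phi(\Pi)\le\frac12\sum_g\Pi(g)g^2+2\sqrt c\,|\Pi|\le K|\Pi|$. For minimizing plans, it follows that
$$c\,E_\nu[n]\le2\sqrt c\,|\Pi|. \tag{7}$$

**Lemma 2 (Accounting).** *Let $w$ be any function with $|w|=O(K^2)$ on $\{0,\dots,K\}$. Let $P^{(k)}$ be the plan formed by the ages at which the policy would capture if gap $k$ never ended.*

*(a) Add to any policy captures at $0,T,T+L,T+2L,\dots$, whose results it ignores. The cost of the original policy satisfies*
$$\mathrm{Cost}[0,T)\ge\sum_{k:\,\tau_{k-1}<T}\Delta_{P^{(k)}}(G_k)-O(K^2).$$

*(b) A plan policy with plans in $\{0,\dots,K\}$, started at $t_0$ and continued past $t_1$, satisfies*
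$$\mathrm{Cost}[t_0,t_1)\le\sum_{k:\,t_0<\tau_{k-1}<t_1}\Delta_{P^{(k)}}(G_k)+O(K^2).$$
*If instead it starts at time 0 with the plan $P_0$, the same bound holds with the first gap included.*

*Proof.* Let $z(t)=t-Y(t)$ be the timestamp of the copy. Then $Y(t)+\frac12$ is the area of $\{(y,y'):t\le y'<t+1,\ z(t)\le y\le y'\}$. For $y\in[\tau_{k-1},\tau_k)$, the point $(y,y')$ lies in one of these regions exactly when $y\le y'<\tau_k+s_k$. This strip has area $G_k^2/2+G_ks_k$.

The plan $P^{(k)}$ has state $s_{k-1}$, gives $s'(G_k)=s_k$, and makes $n(G_k)$ captures in $[\tau_{k-1},\tau_k)$. So the sums count the strips and the captures, and their $w$-terms telescope to $O(K^2)$. In (a), the part of the strips with $y'\ge T$ has area $O(L^2)$, and at most two added captures are counted. In (b), the area and the capture that precede the first counted gap contribute $O(L^2+c)$. □

The plan $P^{(k)}$, and whether gap $k$ is counted, are determined by the earlier gaps, the policy's randomness and the other PoIs. They are therefore independent of $G_k$.

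In (a), with $w$ from the true model, each term has conditional mean at least $\mu\Phi(\Pi)$. In (b), with $w$ from $\hat\Pi$, each has conditional mean at most $\mu\Phi(\hat\Pi)$, by (6). By Wald's identity, $\mu$ times the expected number of terms is at least $T$ in (a) and at most $\mathbb E[t_1-t_0]+L$ in (b). This proves (ii) and (iii). □

*Computation.* The proof of (iii) needs only a regular $w$ and plans with $\sum_g\hat\Pi(g)\Delta_{P_s}(g)\le\varphi$. It then gives (iii) with $\varphi$ in place of $\Phi(\hat\Pi)$.

Take $w_0(s)=s^2/2$ and $w_j=\mathcal T^jw_0$ for the model $\hat\Pi$. Let $J=\lceil K/\eta\rceil$ and $\rho=\max_{s\le K}(w_J-w_0)(s)/J$. The function $w=\min_{0\le j<J}(w_j-j\rho)$ is regular up to an additive constant, and $\mathcal Tw\le w+\rho$ on $\{0,\dots,K\}$. Comparing with the fixed point on this set gives $\varphi:=\hat\ell(0)\rho\le\Phi(\hat\Pi)+O(K\eta)$. Each minimization in $\mathcal T$ is a shortest-path problem, because its objective is a sum over consecutive pairs of elements of $P$.

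### B. Proof of Theorem 2

**Lemma 3 (Sensitivity of Optimal Plans).** *Let $1\le|\Pi|\le2$, and let $A\le\Pi$ have mass $m>0$ and support in $(x/2,x]$. Take $w$ and $P_s$ from Theorem 1(i), and any stationary law $\nu$ on $\{0,\dots,K\}$. Then*
$$R_A:=\sum\nolimits_s\nu(s)\sum\nolimits_gA(g)\Delta_{P_s}(g)=O(K\sqrt m\,\Lambda_m).$$

*Proof.* Let $r=\sum_gA(g)$, so that $m\le rx\le2m$. We prove the two bounds
$$R_A=O(rK^2\Lambda_m),\qquad R_A=O\big((1+rK)\,x\Lambda_m+Km\big). \tag{8}$$
If $rK\ge1$, the second is $O(Km\Lambda_m)$. Otherwise we combine them using $\min\{rK^2,x\}\le K\sqrt{rx}$. The lemma follows in both cases.

*Step 1: the first bound.* Write $P_s=\{p_0<\dots<p_J\}$. For $1\le j<J$, deleting $p_j$ cannot improve the plan, so
$$c\,\ell(p_j)\le\big(\ell(p_{j-1})-\ell(p_j)\big)\cdot\tfrac12(p_{j+1}^2-p_j^2).$$
Call $j$ *halving* if $\ell(p_j)\le\ell(p_{j-1})/2$. Every other $j$ has $c\le\frac12(p_{j+1}^2-p_j^2)$, so these captures cost at most $K^2/2$ in total. Hence $\Delta_{P_s}(g)\le O(K^2)+c\,h(g)$, where $h(g)$ counts the halving indices with $p_j<g$.

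The set $\{h\ge k\}$ has $\Pi$-measure at most $2^{-k}\ell(0)\le2^{1-k}$. Therefore $\sum_gA(g)h(g)\le\sum_{k\ge1}\min\{r,2^{1-k}\}=O(r\Lambda_m)$, which gives the first bound.

*Step 2: the second bound when $x>\sqrt c$.* For $g\le\min\{s,x\}$, (3) gives $\Delta_{P_s}(g)=v(s-g)-v(s)\le c+gs\le2xK$.

If $s<x$, compare $P_s$ with $P'=P_s\cup\{x\}$. By Lemma 1(b), the function
$$\Delta_{P_s}(g)+c\,\mathbb 1\{g>s\}-\Delta_{P'}(g)$$
is nonnegative. By optimality, its $\Pi$-integral is at most $c\,\ell(s)\le c\sum_g\Pi(g)n(g)$. For $g\le x$ we also have $\Delta_{P'}(g)\le x^2/2+c+c\,n(g)$. Since $A\le\Pi$,
$$\sum_{g>s}A(g)\Delta_{P_s}(g)\le2c\sum_g\Pi(g)n(g)+2rx^2 .$$
Averaging over $\nu$ and using (7) gives $R_A\le8\sqrt c+O(rxK)$, as required.

For the remaining steps, assume $x\le\sqrt c$ and put $\psi(s)=v(s)-v(s+x)\ge0$.

*Step 3: delaying captures gains little.* Compare $P_s$ with $P^+=\{s\}\cup\{p+x:p\in P_s,\ p>s\}$. The two plans have the same $\Delta$ for $g\le s$. For $g>s$, with $p,s',n$ taken from $P_s$,
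$$\Delta_{P^+}(g)\le\tfrac12\big((p+x)^2-s^2\big)+cn+v(s'+x)=\Delta_{P_s}(g)-\psi(s')+xp+\tfrac12x^2 .$$
Equality holds if the first element of $P^+$ at or after $g$ is $p+x$. Otherwise that element is smaller and is preceded by at most $n-1$ captures, and Lemma 1(b) applies. Optimality of $P_s$ now gives
$$E_\nu[\psi(s')\mathbb 1\{g>s\}]\le E_\nu[(xp+x^2/2)\mathbb 1\{g>s\}].$$

Stationarity gives $E_\nu[s'-s]=0$, that is, $E_\nu[s'\mathbb 1\{g>s\}]=E_\nu[\min\{g,s\}]$. As $p=g+s'$, we get $E_\nu[p\,\mathbb 1\{g>s\}]\le2|\Pi|\le4$. By (7), $E_\nu[\mathbb 1\{g>s\}]\le E_\nu[n]\le4/\sqrt c$. Hence
$$E_\nu[\psi(s')\mathbb 1\{g>s\}]\le6x. \tag{9}$$

*Step 4: a supermartingale.* Define
$$\xi(s,g)=v(s)+\Delta_{P_s}(g)-v(s+x)-\Delta_{P_s^x}(g).$$
This function has four properties.

- $\xi\ge0$, by Lemma 1(c).
- $\mathbb E\,\xi(s,G)\le\psi(s)$, by (4) at $s$ and at $s+x$.
- If $g\le s$, then $\xi(s,g)=\psi(s-g)$.
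- If $g\le x$, then $\xi(s,g)\ge\Delta_{P_s}(g)$, because the subtracted terms sum to $v(s+x-g)\le v(s)$.

Cut the chain into *runs*, each ending with the first gap that exceeds the current state. In a run that starts from $s_0$, the sequence $\psi(s_0),\xi(s_0,G_1),\xi(s_1,G_2),\dots$, continued by zeros after the run ends, is a nonnegative supermartingale. Mark each gap $g$ independently with probability $A(g)/\Pi(g)$. By optional stopping, for each $i$, the $i$-th marked gap of the run contributes at most $\psi(s_0)$ to the expected sum of $\Delta$.

From any state, the rest of a run has total length at most $K+L\le2K$. By Wald's identity, it has at most $2rK$ marks in expectation, and its expected sum of $\Delta$ is at most $2K\Phi(\Pi)\le4K^2$. Let $b=\lceil4rK\rceil$. By Markov's inequality and the strong Markov property, a run has at least $kb$ marks with probability at most $2^{-k}$. The expected sum of $\Delta$ over the marked gaps of the run is therefore at most $kb\,\psi(s_0)+4K^22^{-k}$.

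By stationarity, $R_A$ is the sum over $s_0$ of this expected marked sum, weighted by $E_\nu[\mathbb 1\{g>s,\ s'=s_0\}]$. With (9),
$$R_A\le6kbx+16K^22^{-k}/\sqrt c .$$
Since $\sqrt c\ge x\ge1$, we have $K/\sqrt c=O(L)$. Taking $k=\lceil\log_2(16L/m)\rceil$ proves the second bound in (8). □

Now let $f(t)=\Phi(\Pi+tA)$, which is nondecreasing. Fix $w$ and the optimal plans of $\Pi+tA$, and let $\nu_h$ be stationary for these plans under $\Pi+(t+h)A$. By (4) and (5),
$$f(t+h)\le f(t)+h\sum\nolimits_s\nu_h(s)\sum\nolimits_gA(g)\Delta_{P_s}(g).$$
As $h\downarrow0$, every limit point of $\nu_h$ is stationary under $\Pi+tA$. So $f$ is right-continuous, and its upper right derivative is at most the largest $R_A$ in that model. It is also left-continuous, since monotonicity and homogeneity give $f(t')\le f(t)\le(t/t')f(t')$ for $0<t'<t$.

In case (i), Lemma 3 bounds the derivative by $O(K\sqrt m\,\Lambda_m)$. In case (ii), Lemma 3 applied to $tA$ bounds it by $O(K\sqrt{m/t}\,\Lambda_{tm})$. Integrating over $[0,\theta]$ and $(0,1]$ respectively proves the theorem. □

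### C. Proof of Theorem 3

**Lemma 4.** *Suppose $I$ is tested $n$ times in a batch, where $\Lambda\le n\le W/L$, and let $u=u(I)$. Given the earlier batches, with probability $1-O(e^{-\Lambda})$,*
$$u\le\hat u(I)\le u+O\big(\sqrt{u\Lambda/n}+\Lambda/n\big).$$

*Proof.* We use the maximal form of Bernstein's inequality. For $k$ i.i.d. centered variables bounded by $L$ with variance $\varsigma^2$, all partial sums are at most $\sqrt{2k\varsigma^2\Lambda}+L\Lambda$ in absolute value, with probability at least $1-2e^{-\Lambda}$.

For the gaps that start in or after the window, the variables $(x^-+1)\mathbb 1\{G_k\in I\}-uG_k$ are i.i.d., centered, bounded by $L$, and have variance at most $2uL\mu$. By the Chernoff bound, the first $\lceil4W/\mu\rceil$ of these gaps have total length at least $W$, except with probability $e^{-W/L}\le e^{-\Lambda}$.

Let $\tilde u$ be the fraction of slots in the window at which a test would succeed. The two boundary gaps affect it by $O(L/W)$, so $|\tilde u-u|=O(\sqrt{uL\Lambda/W}+L\Lambda/W)$. Given the events, the tests are i.i.d. Bernoulli($\tilde u$). A second application of Bernstein's inequality gives $|\bar u-u|=O(\sqrt{u\Lambda/n}+\Lambda/n)$. Hence $|\sqrt{\bar u}-\sqrt u|=O(\sqrt{\Lambda/n})$, and the claim follows for $C_1$ large. □

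*Resources.* At each depth of a search, the opened intervals satisfy $\sum\min\{\hat u,\sigma\}\le3\sigma$, and each term is at least $\zeta$. The next depth therefore uses $O(\Lambda\sigma/\zeta^2)=O(\Lambda/\eta^2)$ tests. There are $O(\Lambda)$ classes, $O(\Lambda)$ levels and $O(\Lambda)$ depths. This gives the stated numbers of captures and slots.

*Accuracy.* For $C_0$ large, Lemma 4 holds for all tested intervals with probability at least $1-\delta$. Assume this event. Then $\hat u\ge u$ throughout, so $\hat U\ge U$ in each class and $\Pi\preceq\hat\Pi$. A half of an opened interval $I$ has $u\le\hat u(I)$. So for $C_2$ large, every interval tested at level $\sigma$ with $u\le\sigma$ has $\hat u\le u+\zeta$.

Fix $x^-\le a<x$ and let $\sigma$ be the smallest level with $\sigma\ge U(a)$. In that search, follow the path from the root to the leaf $(a,a+1]$. At any depth, the intervals to the right of the path have total $u$ at most $\sigma$, and those that are opened satisfy $\hat u\le2u$. The scan therefore does not stop before it reaches the path. Consequently the last tested interval on the path is the leaf or has $\hat u\le2\zeta$. Together with the right siblings along the path, it covers $(a,x]$. Hence
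$$\hat U(a)\le U(a)+(\log_2L+2)\,\eta\sqrt\sigma. \tag{10}$$
If $\sigma$ is the smallest of all levels, then $\eta\sqrt\sigma\le2\eta^2$. Otherwise $U(a)>\sigma/2$, and $\eta\sqrt\sigma\le2\eta\min\{U(a),\sigma\}/\sqrt\sigma$.

Let $A_{x,\sigma}\le\Pi$ be the measure on the class whose tail is $\min\{U,\sigma\}/(x^-+1)$. Its mass is at most $2\sigma$. By (10),
$$\hat\Pi\preceq\Pi+\sum_{x,\sigma}\theta_\sigma A_{x,\sigma}+\sum_xA'_x,$$
where $\theta_\sigma=O(\Lambda\eta/\sqrt\sigma)$ and $A'_x$ is an atom at $x$ of mass $O(\Lambda\eta^2)$. The added mass is $O(\Lambda^2\eta)\le1$, so $|\hat\Pi|\le2$.

Add these terms one at a time and apply Theorem 2, noting that $\sqrt m\,\Lambda_m$ increases on $(0,2]$. Each of the $O(\Lambda^2)$ terms raises $\Phi$ by $O(K\eta\Lambda^2)$. Monotonicity of $\Phi$ completes the proof. □

### D. Proofs of Theorem 4 and Corollary 1

Here $\Lambda=O(\log(2NT))$, so it suffices to show $R(T)=O(\varepsilon MT)$. If $\varepsilon>1/4$, the periodic policy is feasible and has AoI at most $2M$. Assume from now on that $\varepsilon\le1/4$, so that $H\ge4M$.

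*Budget.* For $C_3$ large, the estimation phase lasts at most $\varepsilon T$ slots and spends $O(M\Lambda^4/\eta^2)\le\varepsilon T/2$. Every frame spends $S\le2H+M\le3H$.

A frame with $\lambda>12M$ has $S\le d/2+M$. Unless it is the last frame, it has $d=H$ and does not increase $Z$. Therefore $Z\le12MV+4H=O(\eta T)$ always, and $\lambda=O(M)$. The frames spend at most $(1-\varepsilon)T+\max Z\le(1-\varepsilon/2)T$ in total. So the budget always holds, and there are $O(T/H)$ frames.

*Regret.* The conclusion of Theorem 3 fails for some PoI with probability at most $T^{-2}$, which contributes at most 1 to the regret. Assume it holds for all PoIs. The estimation phase contributes $O(\varepsilon MT)$.

For $\lambda\le12M$, let $\Phi_i$ and $K_i$ refer to the price $\lambda c_i/\gamma_i$. Then $\sum_i\gamma_iK_i^2=O(L^2+\lambda M)=O(M^2)$, and hence $\sum_i\gamma_iK_i=O(M)$. Put $\omega=\mathrm{OPT}/T+\frac12$. Applying Theorem 1(ii) to each PoI under the optimal policy gives
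$$\sum\nolimits_i\gamma_i\Phi_i(\Pi_i)\le\omega+\lambda+O(M^2/T). \tag{11}$$

Let $\mathcal Y$ be the sum of $\sum_i\gamma_iY_i(t)+\frac12$ over a frame. By Theorem 1(iii), Theorem 3 and (11), conditionally on the start of the frame,
$$\mathbb E\big[\mathcal Y+\lambda(S-(1-\varepsilon)d)\big]\le\big(\omega+O(\varepsilon M)\big)\,\mathbb E\,d+O(M^2). \tag{12}$$
This also holds when $\lambda>12M$, because then $\mathcal Y\le3Md$ and $\lambda(S-(1-\varepsilon)d)\le\lambda(M-d/4)$.

If the frame changes $Z$ to $Z'$, squaring the update gives
$$\lambda(S-(1-\varepsilon)d)\ge\frac{Z'^2-Z^2-9H^2}{2V}.$$
Summing (12) over the frames and telescoping,
$$R(T)\le O(\varepsilon MT)+O(T/H)\,(M^2+H^2/V)=O(\varepsilon MT).\qquad\square$$

For Corollary 1, couple each gap $G$ with $\min\{G,L\}$. The two systems agree up to time $T$ except with probability $T^{-3}$. For any policy, expected AoI and expected spending therefore differ by $O(1)$ between them. Hence (11) holds for the truncated laws with the original $\mathrm{OPT}$, and the rest of the proof applies. If a gap longer than $L$ exhausts a plan, that PoI waits for the next frame. The budget argument does not depend on the observations. □

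### E. Proof of Theorem 5

We first build a single priced PoI with gaps at most $b=21d$, where $d$ is a large integer. Let $\beta=1/d$, $a=20d$ and $h=\lfloor d/1000\rfloor$. A gap equals 1 with probability $1-\beta$. Otherwise it is *long* and has a law $Q$ on $[a,b]$. In Steps 1–4, plans are defined with $b$ in place of $L$, and the horizon is $T'$.

*Step 1: the potential and the price.* Set $y(d+1)=0$ and $y(s)=1+y(s+1)/(1-\beta)$ for $1\le s\le d$. Then $k\le y(d+1-k)\le4k$. Define $w(0)=0$, $w(s)=w(s-1)-y(s)$ for $1\le s\le d$, and $w(s)=w(d)$ for $s>d$. Take the price $c=-w(d)\in[d^2/2,\,4d^2]$. Taking differences in $s$ shows that, for a constant $\kappa\in[0,5d]$,
$$(1-\beta)\big(s-\tfrac12+w(s-1)\big)-w(s)=\kappa+(1-\beta)(s-d-1)_+\qquad(s\ge1). \tag{13}$$

*Step 2: the laws.* For $g\in[a,b]$ let $f(g,z)=gz+w(z)$. Then $f(g,0)=0$, and the increments of $f$ in $z$ lie in $[16d,21d]$. For a plan $P$, let $k(P)=|P\cap[a,b)|$ and
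$$J_Q(P)=\mathbb E_{G\sim Q}\big[f(G,s'(G))+c\,|P\cap[a,G)|\big],\qquad J_Q^*=\min_PJ_Q(P).$$
Write $S_j=\{a+j,\,b\}$. Let $Q_0$ put probability $q_j$ at $a+j$ for $0\le j\le2h$, where $q_0=\frac12$ and
$$q_j=\frac{\sum_{i<j}q_i\,[f(a+i,j-i)-f(a+i,j-1-i)]}{c+f(a+j,d-j)}.$$
It puts the remaining probability $\bar q$ at $b$. By induction, the numerator lies in $[8d,16d]$ and the denominator in $[8d^2,25d^2]$. So $q_j\in[\frac1{4d},\frac2d]$ for $j\ge1$, and $\bar q\in[\frac14,\frac12]$. The recursion says exactly that $J_{Q_0}(S_j)$ is the same for all $0\le j\le2h$.

For $1\le i\le h$, obtain $Q_i$ from $Q_0$ by moving probability $1/(8d)$ from $a+i+1$ to $a+i$. This lowers $J(S_i)$ by at least $d$. It does not lower any other $J(S_j)$, since $f(g-1,z+1)\ge f(g,z)$ for $z\le d$.

For each of these laws, $J_Q(S_{2h})\le c\bar q+42dh\le c\bar q+d^2/16$. Other plans compare as follows.

- If $k(P)=0$, then $J_Q(P)\ge8d^2\ge J_Q(S_{2h})$.
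- If $P\cap[a,b)=\{a+j\}$, then $J_Q(P)\ge J_Q(S_{\min\{j,2h\}})$.
- If $k(P)\ge2$, then $J_Q(P)\ge k(P)\,c\bar q\ge J_Q(S_{2h})+(k(P)-1)d^2/16$.

Thus $S_i$ minimizes $J_{Q_i}$ for $0\le i\le h$, and
$$J_{Q_0}(P)-J^*_{Q_0}\ge\frac{d^2}{16}(k(P)-1)_+,\qquad J_{Q_i}(P)-J^*_{Q_i}\ge d\cdot\mathbb 1\{a+i\notin P\}\quad(i\ge1). \tag{14}$$

*Step 3: cost decomposition.* Let $\varphi_Q=\kappa+\beta(\mathbb E_QG^2/2+c+J_Q^*)$, which lies in $[0,O(d)]$. We claim that every plan satisfies
$$\mathbb E\,\Delta_P(G)\ge\varphi_Q+\beta\,(J_Q(P)-J_Q^*). \tag{15}$$
For $1\le s<a$, this follows from (13), since a long gap pays for the capture at age $s$. For $s\ge a$, no capture precedes age $a$, which saves $\beta c\le4d$, and the last term of (13) exceeds this saving. For $s=0$, let $P'=P\setminus\{0\}$. Then $\Delta_P(g)=c+w(\min P')+\Delta_{P'}(g)\ge\Delta_{P'}(g)$ for $g\ge1$.

Under $Q_i$, the plans $P_s=\{s\}\cup S_i$ for $1\le s\le d$ and $P_0=\{0,d\}\cup S_i$ have $\mathbb E\Delta=\varphi_{Q_i}$, and they keep the state in $[0,d]$. Put $\rho_i=\varphi_{Q_i}/\mu$. By Lemma 2(b), this *reference policy* has expected cost at most $\rho_iT'+O(d^2)$. Its captures are at least $d/2$ slots apart.

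By Lemma 2(a) and (15), any policy has expected cost at least $\rho_iT'+\mathcal E_i-O(d^2)$. Here $\mathcal E_i$ is the expected sum of $J_{Q_i}(P)-J^*_{Q_i}$ over the long gaps that start before $T'$.

*Step 4: information.* The elements of a plan cut $[a,b]$ into at most $k(P)+1$ cells. Reveal to the learner the start of the first long gap. For each long gap, also reveal the cell that contains $G$ and the time $z$ from its start to the start of the next long gap. These data determine all actual observations.

A pair (cell, $z$) has probability $\beta(1-\beta)^{z-a}\,m_Q(E)$, where $E$ is the part of the cell that is at most $z$ and
$$m_Q(E)=\sum\nolimits_{g\in E}Q(g)(1-\beta)^{a-g}.$$
The factors $(1-\beta)^{a-g}$ lie in $[1,4]$. Let $\mathrm{kl}_i(P)$ be the Kullback–Leibler divergence of this pair under $Q_0$ from its law under $Q_i$. Since $Q_i\ge Q_0/2$, the chi-square bound gives
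$$\sum_i\mathrm{kl}_i(P)\le2\sum_{\text{cells}}\ \sum_{z\ge a}\beta(1-\beta)^{z-a}\sum_i\frac{(m_{Q_i}(E)-m_{Q_0}(E))^2}{m_{Q_0}(E)}.$$

If $E$ contains both $a+i$ and $a+i+1$, the difference is $O(d^{-2})$. Each such $i$ adds at least $1/(4d)$ to $m_{Q_0}(E)$, so these indices contribute $O(d^{-3})$ to the inner sum. At most two indices have exactly one of the two points in $E$. Each contributes $O(d^{-2})/m_{Q_0}(E)=O(1/d)$. The total is therefore $O((k(P)+1)/d)$.

If $k(P)\le1$, the total is smaller. The first cell contains $a$, so there $m_{Q_0}(E)\ge\frac12$. A second cell $(p,b]$ contributes only if $p\le a+h$, and then $m_{Q_0}(E)\ge\min\{z-p,h\}/(4d)$. Summing over $z$ gives $O(d^{-2}\ln d)$. In all cases,
$$\sum\nolimits_i\mathrm{kl}_i(P)=O\big(d^{-2}\ln d+(k(P)-1)_+/d\big). \tag{16}$$

Let $n=\lfloor T'/(100d)\rfloor$, and suppose $d^2\le n\le\alpha d^3/\ln d$ for a small absolute constant $\alpha$. Let $\Xi$ be the expectation under $Q_0$ of the sum of $(k(P)-1)_+$ over the first $n$ long gaps. Gaps that start at or after $T'$ have $k(P)\le1$. So if $\Xi>\alpha d^2$, then (14) gives $\mathcal E_0\ge\alpha d^4/16\ge dn/16$.

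Otherwise, by the chain rule and (16), the divergence for the first $n$ long gaps is $O(\alpha)$ on average over $i$. Let $N_i$ count the plans of these gaps that contain $a+i$. Under $Q_0$, the average of $\mathbb EN_i$ over $i$ is at most $(n+\Xi)/h\le n/8$. By Pinsker's inequality, for small $\alpha$, some $i$ has $\mathbb E_{Q_i}N_i\le n/4$. The $n$-th long gap starts at expected time at most $22dn$, and so before $T'$ with probability at least $3/4$. By (14), $\mathcal E_i\ge dn/2$.

In either case, $\max_i\mathcal E_i\ge dn/16$.

*Step 5: scaling.* Given $L$ and $T$, let $d\ge3$ be the least integer with $\alpha d^3/\ln d\ge T/L$. Put $\vartheta=\lfloor L/(21d)\rfloor$ and $T'=\lfloor T/\vartheta\rfloor$. In the range of the theorem, $d$ is large and $\vartheta\ge1$. Moreover $n=\Theta(T/L)$ and $n\le T/L$, so $n$ satisfies the assumption of Step 4.

Multiply all gaps by $\vartheta$ and the price by $\vartheta^2$. Moving a capture back to the preceding multiple of $\vartheta$ returns the same timestamp and does not increase the cost. For policies that capture only at such multiples, costs scale by exactly $\vartheta^2$. The leftover slots cost the reference policy $O(L^2)$. Hence, for some $i$, the learner's priced cost exceeds that of the reference policy by at least
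$$\vartheta^2dn/16-O(L^2)=\Omega(LT/d)=\Omega\big(L^{4/3}T^{2/3}/\log^{1/3}T\big). \tag{17}$$
The $O(L^2)$ term is negligible because $T/(Ld)=\Omega(d^2/\ln d)$ is large.

*Step 6: from a price to a budget.* Let this be PoI 1, with $c_1=\vartheta^2c$. Add a PoI 2 whose gaps all equal $g=18\vartheta d$, with $c_2=g^2$. Set $\gamma_1=\gamma_2=\frac12$ and $B=g$. Then $(c_1+c_2)/B\le19\vartheta d\le L$, so $M=L$.

At PoI 2, captures may be moved back to event times. Two consecutive captures $j$ gaps apart incur priced cost $(jg)^2/2+g^2\ge\frac32jg^2$, with equality for $j\in\{1,2\}$. So every policy has priced cost at least $\frac32gT-O(L^2)$ there. Mixing $j=1$ and $j=2$ attains this bound up to $O(L^2)$, and uses any allowance in $[gT/2,\,gT]$ to within $O(L^2)$ without exceeding it.

The reference policy spends at most $9\vartheta dT=gT/2$ at PoI 1. It therefore extends to a feasible policy for P1 that exhausts the budget up to $O(L^2)$ and is optimal at PoI 2 up to $O(L^2)$.

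For any policy, the two priced costs sum to twice the objective of P1, plus $T$, plus the spending. A feasible learner spends at most $BT$ in expectation. Its regret is thus at least half of (17), minus $O(L^2)$. □
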